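\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\title{Distribution-Free Learning of Positive ReLU Networks\\
on Differences of Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
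\begin{document}
\maketitle

\begin{abstract}
Positive, bias-free, one-hidden-layer ReLU networks were recently shown to be
learnable in polynomial time under Gaussian inputs. We show that a single
property of the Gaussian suffices: a Gaussian vector can be split into a
difference of two independent, identically distributed vectors. Let $Z,Z'$ be
independent draws from an \emph{arbitrary} unknown distribution on $\R^d$, and
let the label have conditional mean $f(Z-Z')$ and second moment at most one.
From such labeled pairs we learn every positive network $f$ of width $k$ to mean
absolute error $\eps$ in time $\poly(d,k,1/\eps)$. Nothing else is assumed about
the distribution or the weights. A fourth-moment bound on the target gives the
same result for squared error, and the algorithm also handles softplus, GELU and
SiLU units. When only the difference is observed, we obtain polynomial-time
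learning under every unknown product of symmetric infinitely divisible laws with
bounded fourth moments, including Laplace, logistic and Student inputs. The
algorithm raises the frequency of the hidden ridge functions in small steps, and
uses the labels as a positive semidefinite kernel to keep the number of features
polynomial. Assuming that noisy parities are hard to learn, we show that
symmetry of the input is not enough, and that efficient learners need a number
of examples at least linear in the width.
\end{abstract}

\section{Introduction}
A basic question in learning theory is which assumptions on the data make neural
networks learnable in polynomial time. For positive sums of bias-free ReLUs with
arbitrary hidden directions, Gaussian inputs are now known to suffice
\cite{zheng,ddwz}. Zheng's algorithm \cite{zheng} uses Hermite identities, an
exact Gaussian change of measure, and Gaussian bounds on the mass of a wedge.
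None of these is available for other distributions, and non-Gaussian inputs are
left open there. We give an algorithm that needs no density, no rotation
invariance, no independence of coordinates, and no anticoncentration. It uses
only a representation of the input as
\[
 X=Z-Z',\qquad Z,Z'\text{ independent with a common law }\mu .
\]

We work with two observation models. In the \emph{pair model}, the learner sees
$Z$, $Z'$ and a noisy value of $f(Z-Z')$, and $\mu$ is arbitrary and unknown.
Each point occurs in only one pair, and the learner chooses no inputs. This
model includes the problem of learning a metric $\norm{A(z-z')}_1$ from noisy
distances between random points. In the \emph{ordinary model}, the learner sees
only $X$ and the label, and must produce the two halves itself. For a standard
Gaussian it draws an independent copy $G$ of $X$ and takes $(G\pm X)/2$. We
construct approximate halves for every product of symmetric infinitely divisible
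laws with bounded fourth moments, using samples alone.

The algorithm rests on two observations. First, $-f(z-z')$ is a positive
semidefinite kernel on functions of mean zero. It is a positive mixture of
rank-one kernels built from the waves $\exp(\ii\lambda u^\top z)$, where $u$ is
a hidden direction, and most of its trace lies in polynomially many dimensions
for every $\mu$. A list of features can therefore be shortened by an
eigendecomposition without losing what it knows about these waves. Second, the
wave of frequency $\lambda+\Delta$ is nearly the wave of frequency $\lambda$
times $1+\ii\Delta u^\top z$. This multiplier is affine in $z$, so the product
lies in a known space even though $u$ is unknown. Its modulus is
$1+O(\Delta^2)$ on the unit ball, so earlier errors are hardly amplified.
Alternating multiplication and compression takes us from the constant function
to all the frequencies that matter. A linear regression then gives the
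predictor. The hidden directions are never estimated.

The difference structure cannot be replaced by symmetry. If noisy parities are
hard to learn, then so are positive networks under the uniform distribution on
$\{\pm1\}^d$. Under the difference of two such vectors, our algorithm learns
them in polynomial time.

\paragraph{Relation to prior work.}
Under Gaussian inputs, superpolynomial algorithms for positive networks
\cite{dkkz,dk20,dk25} were followed by the polynomial algorithms of Zheng
\cite{zheng} and of Diakonikolas, Diakonikolas, Wang and Zarifis \cite{ddwz}.
A later paper allows a fixed number of negative output weights, with exact
labels and Gaussian inputs \cite{fewneg}. Earlier results for other
distributions need nondegenerate weights together with a known score function
\cite{jsa} or vector-valued labels \cite{gklw}, or take time exponential in
$1/\eps$ \cite{gkkt}. Without a distributional assumption, learning
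one-hidden-layer networks is hard under cryptographic assumptions \cite{ks,dv}.
We know of no earlier $\poly(d,k,1/\eps)$ algorithm for arbitrary positive
networks even under independent Laplace coordinates.

Alternately enlarging a space and compressing it by a positive moment matrix is
the idea behind the implicit moment method of Liu and Li \cite{ll} and
Diakonikolas and Kane \cite{dk25}. We apply it to functions in $L^2(\mu)$, with
a frequency in place of the tensor order. The perturbation bound for the
discarded trace and the confidence amplification follow \cite{zheng}. Building
features by repeated multiplication and pruning also appears in \cite{lss}. The
positivity of the kernel goes back to Schoenberg \cite{schoenberg}, and our
preprocessing is a simple form of outlier removal \cite{dunagan}.

\section{Models and main results}
\label{sec:model}
In the pair model, the examples are independent copies of $(Z,Z',Y)$, where
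$Z,Z'$ are independent with an unknown law $\mu$ on $\R^d$. For a target $f$ put
\[
 X=Z-Z',\qquad F(z,z')=f(z-z'),\qquad g(Z,Z')=\E[Y\mid Z,Z'].
\]
A positive ReLU network of width $k$ is a function
$f(x)=\sum_{i=1}^k\relu(v_i^\top x)$ with $v_i\in\R^d$. Nonnegative output
weights are absorbed into the $v_i$. The class $\Fk$ of \cite{zheng} consists of
the networks with $\sum_i|v_i|\leq1$. Throughout, $\eps,\delta\in(0,1/2)$.

\begin{theorem}[Distribution-free learning of positive ReLU networks]
\label{thm:relu}
Let $\mu$ be any distribution on $\R^d$ and $f$ any positive ReLU network of
width $k$. Suppose $g=F$ and $\E Y^2\leq1$. A randomized algorithm using
$\poly(d,k,\eps^{-1},\log(1/\delta))$ examples and operations returns, with
probability at least $1-\delta$, a predictor $h$ with
\[
 \E\,|h(Z,Z')-f(Z-Z')|\leq\eps .
\]
If a bound $B\geq\max\{1,\norm F_4\}$ is supplied, it achieves
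$\norm{h-F}_2^2\leq\eps$ at a cost that is also polynomial in $B$.
\end{theorem}

Some tail condition is necessary for squared error, since otherwise $\norm F_2$
may be carried by an event too rare to be observed.

Homogeneity of the activation is not needed. Call a $1$-Lipschitz function
$\sigma$ \emph{admissible} if
\begin{equation}
 \sigma(s)=\sigma(0)+\beta s+\int_0^\infty(1-\cos\lambda s)\,w(\lambda)\,d\lambda
 \label{eq:admissible}
\end{equation}
for some $\beta\in\R$ and some nonnegative, nonincreasing $w$. Taking the
Fourier transform of $\sigma''$ gives \eqref{eq:admissible} for ReLU, softplus,
GELU and SiLU, with $\beta=1/2$ and $w(\lambda)$ equal to
\[
 \frac1{\pi\lambda^2},\qquad
 \frac1{\lambda\sinh\pi\lambda},\qquad
 \frac{(1+\lambda^{-2})e^{-\lambda^2/2}}{\pi},\qquad
 \frac{\pi\cosh\pi\lambda}{\sinh^2\pi\lambda},
\]
respectively. The last two activations become $1$-Lipschitz after division by
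two. An \emph{admissible network} is a function
$f(x)=\sum_{i=1}^k\sigma_i(v_i^\top x)$ with admissible $\sigma_i$, which may be
different and unknown. Positive output weights are again included, because
$a\sigma(s/a)$ is admissible whenever $\sigma$ is admissible and $a>0$.

\begin{theorem}[Admissible networks and perturbed means]
\label{thm:general}
There is a universal constant $C$ with the following property. Let $\mu$ be
arbitrary, let $f$ be an admissible network of width $k$, and let $B\geq1$ be a
known upper bound on $\norm Y_2$, $\norm F_4$ and $\sum_i\norm{v_i^\top X}_2$.
If $\norm{g-F}_2\leq(\eps/(dkB))^C$, then a randomized algorithm using
$\poly(d,k,B,\eps^{-1},\log(1/\delta))$ examples and operations returns $h$
with $\norm{h-F}_2^2\leq\eps$, with probability at least $1-\delta$.
\end{theorem}

In the ordinary model, the examples are independent copies of $(X,Y)$ with
$\E[Y\mid X]=f(X)$. A \emph{splitter} for the law of $X$ is a polynomial-time
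randomized map sending $X$ to an independent, identically distributed pair
$(Z,Z')$ with $Z-Z'=X$.

\begin{theorem}[Non-Gaussian inputs in the ordinary model]
\label{thm:ordinary}
Let $f$ be an admissible network of width $k$, and let $B\geq1$ be a known upper
bound on $\norm Y_2$, $\sum_i|v_i|$ and $\max_l\E X_l^4$. Suppose that either
\begin{enumerate}
\item a splitter for the law of $X$ is supplied, or
\item the coordinates of $X$ are independent, symmetric and infinitely
divisible, with unknown and possibly different laws.
\end{enumerate}
Then $\poly(d,k,B,\eps^{-1},\log(1/\delta))$ ordinary examples and operations
suffice to find $h$ with $\E(h(X)-f(X))^2\leq\eps$, with probability at least
$1-\delta$.
\end{theorem}

The second case covers Gaussian, Laplace and logistic coordinates, Student
coordinates with more than four degrees of freedom, and symmetric compound
Poisson coordinates with finite fourth moments \cite{svh}. The first covers, for
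example, the difference of two uniform points of $\{0,1\}^d$: a nonzero
coordinate of $X$ determines both bits, and a zero coordinate is split into two
copies of one random bit.

For the lower bounds, let $\chi_S(y)=(-1)^{\sum_{l\in S}y_l}$. The
\emph{noisy parity assumption} states that no polynomial-time algorithm recovers
every $S\subseteq[d]$ with probability $1/2$ from uniform points
$y\in\{0,1\}^d$ whose labels $\chi_S(y)$ are flipped independently with
probability $1/4$; see \cite{bkw}.

\begin{theorem}[Limits of efficient learning]
\label{thm:lower}
Under the noisy parity assumption, the following hold for learners with success
probability $2/3$.
\begin{enumerate}
\item In the ordinary model with $X$ uniform on $\{\pm1\}^d$ and $|Y|\leq1$, the
class $\Fk$ cannot be learned to squared error $\eps$ in time
$\poly(d,k,\eps^{-1})$.
\item Fix an integer $p\geq7$ and put $k=2d^p$. In the pair model with $\mu$
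uniform on $\{0,1\}^d$, $Y\in\{\pm1\}$ and $g=F$, no polynomial-time algorithm
learns $\Fk$ to squared error $d^{-7}$ from $k/100$ examples. If only
$\norm{g-F}_2^2\leq1/k$ is promised, no polynomial-time algorithm does so from
any number of examples.
\end{enumerate}
\end{theorem}

Writing $X=X-0$ or $X=X/2-(-X/2)$ in the first statement shows that the two
halves must be both identically distributed and independent. The second shows
that the sample size and the tolerance in Theorem~\ref{thm:general} must depend
polynomially on the width.

\paragraph{Computational model.}
As in \cite{zheng}, we count real-arithmetic operations, including comparisons,
square roots, elementary functions, random sampling and symmetric
eigendecompositions. The noisy parity assumption refers to the model in which
the learner runs. Every predictor we return can be evaluated in polynomially
many operations and is bounded in absolute value by a polynomial in the
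parameters.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\norm\cdot_p$ for the $L^p$ norm
under the relevant probability law. Constants $C,c$ are universal. The space
$\cH$ consists of the real functions in $L^2(\mu)$ with mean zero, and operators
on it extend linearly to complex functions. A \emph{feature map} is a map
$\Psi:\R^d\to\R^n$ with coordinates in $L^2(\mu)$. For a complex function $E$,
let $D(E,\Psi)$ be the $L^2(\mu)$ distance from $E$ to the complex span of the
constant $1$ and the coordinates of $\Psi$.

\section{The difference kernel and its spectrum}
\label{sec:kernel}
Sections~\ref{sec:kernel}--\ref{sec:continuation} treat the \emph{normalized
model}: $\mu$ is supported on the unit ball, $f$ is an admissible network with
$\sum_i|v_i|\leq1$, $\E Y^2\leq1$, and $\zeta:=\norm{g-F}_2\leq1$.
Section~\ref{sec:arbitrary} reduces the general case to this one. Units with
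$v_i=0$ contribute a constant. For the others put $a_i=|v_i|$ and $u_i=v_i/a_i$.
The even and odd parts of a $1$-Lipschitz function are $1$-Lipschitz, so
\begin{equation}
 f(x)=f(0)+\ell^\top x+\sum_i\psi_i(u_i^\top x),\qquad
 \psi_i(s)=\int_0^\infty(1-\cos\lambda s)\,w_i(\lambda)\,d\lambda,
 \label{eq:normalized}
\end{equation}
where $|\ell|\leq1$, $\psi_i$ is $a_i$-Lipschitz, and $w_i$ is nonnegative and
nonincreasing. Since
\[
 \frac{\pi a_i}\lambda\geq\psi_i(\pi/\lambda)
 \geq w_i(\lambda)\int_0^\lambda\bigl(1-\cos(\pi t/\lambda)\bigr)\,dt
 =\lambda w_i(\lambda),
\]
we have
\begin{equation}
 w_i(\lambda)\leq\pi a_i\lambda^{-2}.
 \label{eq:density}
\end{equation}
Define the waves and their centered versions by
\[
 E_{i,\lambda}(z)=\exp(\ii\lambda u_i^\top z),\qquad
 e_{i,\lambda}=E_{i,\lambda}-\E E_{i,\lambda}(Z).
\]
Both are $1$-Lipschitz in $\lambda$ as elements of $L^2(\mu)$, and
$\norm{e_{i,\lambda}}_2\leq\min\{\lambda,1\}$.

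\subsection{Positivity and decay of the eigenvalues}
Let $K$ be the operator on $\cH$ given by
$\inner\varphi{K\varphi'}=-\E[F(Z,Z')\varphi(Z)\varphi'(Z')]$.

\begin{lemma}[Trace formula]
\label{lem:trace}
The operator $K$ is positive semidefinite and has finite trace. For every
orthogonal projector $Q$ on $\cH$,
\begin{equation}
 \tr(QK)=\sum_i\int_0^\infty w_i(\lambda)\norm{Qe_{i,\lambda}}_2^2\,d\lambda .
 \label{eq:trace}
\end{equation}
\end{lemma}

\begin{proof}
By independence, a function of $Z$ alone or of $Z'$ alone is orthogonal to
$\varphi(Z)\varphi'(Z')$. The constant and linear terms of
\eqref{eq:normalized} therefore contribute nothing. The remaining kernel is
symmetric. Fubini's theorem applies by \eqref{eq:density} and the bound
$1-\cos\lambda s\leq2\min\{\lambda^2,1\}$ for $|s|\leq2$. Since $Z,Z'$ are
independent with the same law,
\begin{equation}
 \inner\varphi{K\varphi}
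 =\sum_i\int_0^\infty w_i(\lambda)\,
   \E[\cos(\lambda u_i^\top X)\varphi(Z)\varphi(Z')]\,d\lambda
 =\sum_i\int_0^\infty w_i(\lambda)\,|\inner\varphi{e_{i,\lambda}}|^2\,d\lambda .
 \label{eq:form}
\end{equation}
Summing over an orthonormal basis of the range of $Q$ gives \eqref{eq:trace}.
For $Q=I$ the right side is at most $2\pi$.
\end{proof}

\begin{lemma}[Distribution-free spectral tail]
\label{lem:tail}
For every integer $m\geq1$, the eigenvalues of $K$ after the largest $km$ have
sum at most $20/m$.
\end{lemma}

\begin{proof}
Let $H_{i,b}$ be the centered indicator of $\{u_i^\top z>b\}$. For
$s,s'\in[-1,1]$,
\[
 \frac2\pi\int_0^\infty\frac{1-\cos\lambda(s-s')}{\lambda^2}\,d\lambda
 =|s-s'|=\int_{-1}^1(\one_{s>b}-\one_{s'>b})^2\,db .
\]
Together with \eqref{eq:density} and \eqref{eq:form}, this gives
\[
 \inner\varphi{K\varphi}
 \leq-\frac{\pi^2}2\sum_ia_i\E\bigl[|u_i^\top X|\varphi(Z)\varphi(Z')\bigr]
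 =\pi^2\sum_ia_i\int_{-1}^1\inner\varphi{H_{i,b}}^2\,db .
\]
Put $b_j=-1+2j/m$, and let $P$ project onto the span of the at most $km$
functions $H_{i,b_j}$ with $0\leq j<m$. If $b_j\leq b<b_{j+1}$, then
$\norm{(I-P)H_{i,b}}_2^2\leq\mu\{b_j<u_i^\top z\leq b_{j+1}\}$. For each $i$
these probabilities sum to at most one. Hence $\tr((I-P)K)\leq2\pi^2/m$, and Ky
Fan's variational principle finishes the proof.
\end{proof}

\subsection{Compression and multiplication of waves}
The next lemma shows that discarding a subspace of small trace damages no
significant wave.

\begin{lemma}[From trace to individual waves]
\label{lem:protect}
If $\tr(QK)\leq\gamma$ and $w_i(\lambda)\geq\theta>0$, then
$\norm{Qe_{i,\lambda}}_2\leq(3\gamma/\theta)^{1/3}$.
\end{lemma}

\begin{proof}
Put $\rho=\norm{Qe_{i,\lambda}}_2\leq\lambda$. For $0\leq t<\rho$, the Lipschitz
bound gives $\norm{Qe_{i,\lambda-t}}_2\geq\rho-t$, and monotonicity gives
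$w_i(\lambda-t)\geq\theta$. Every term of \eqref{eq:trace} is nonnegative, so
$\gamma\geq\theta\rho^3/3$.
\end{proof}

For a feature map $\Psi$, define its extension
$\Psi^+(z)=(z,\Psi(z),z\otimes\Psi(z))$.

\begin{lemma}[Raising the frequency]
\label{lem:step}
For $\lambda,\Delta\geq0$,
$D(E_{i,\lambda+\Delta},\Psi^+)\leq D(E_{i,\lambda},\Psi)+\Delta^2$.
\end{lemma}

\begin{proof}
Let $p$ be the projection of $E_{i,\lambda}$ onto the span of $1$ and $\Psi$,
and write $s=u_i^\top z\in[-1,1]$. The function $(1+\ii\Delta s)p$ lies in the
span of $1$ and $\Psi^+$, and
\[
 E_{i,\lambda+\Delta}-(1+\ii\Delta s)p
 =(e^{\ii\Delta s}-1-\ii\Delta s)E_{i,\lambda}
  +(1+\ii\Delta s)(E_{i,\lambda}-p).
\]
The first term has modulus at most $\Delta^2/2$. For the second, use
$|1+\ii\Delta s|\leq1+\Delta^2/2$ and $\norm{E_{i,\lambda}-p}_2\leq1$.
\end{proof}

\section{Whitening and estimation under an unknown distribution}
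\label{sec:whitening}
The features we construct have high degree, and under a general $\mu$ their
inner products may be dominated by rare events. We therefore truncate and
whiten them at every stage. Below, $\Sigma^{-1/2}$ is the square root of the
pseudoinverse.

\begin{lemma}[An empirical ellipsoid]
\label{lem:ellipsoid}
Let $\Psi:\R^d\to\R^n$ be measurable, let $Z_1,\ldots,Z_m$ be independent with
law $\mu$, and set
\[
 \Sigma=\sum_{j=1}^m\Psi(Z_j)\Psi(Z_j)^\top,\qquad
 S=\{z:\Psi(z)\Psi(z)^\top\preceq\Sigma\}.
\]
Then $\E\mu(S^c)\leq2n/m$. For $z\in S$ and every vector $c$,
\[
 |\Sigma^{-1/2}\Psi(z)|\leq1,\qquad
 c^\top\Psi(z)=(\Sigma^{1/2}c)^\top\Sigma^{-1/2}\Psi(z).
\]
For fixed $c$, $\E|\Sigma^{1/2}c|^2=m\norm{c^\top\Psi}_2^2$.
\end{lemma}

\begin{proof}
Draw one more point, and put $y_j=\Psi(Z_j)$ and
$\Sigma'=\sum_{j\leq m+1}y_jy_j^\top$. The numbers $|\Sigma'^{-1/2}y_j|^2$ sum
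to the rank of $\Sigma'$, so at most $2n$ of them exceed $1/2$. Every other
index satisfies $y_jy_j^\top\preceq\Sigma'-y_jy_j^\top$. Exchangeability gives
the first claim. For $z\in S$, the vector $\Psi(z)$ lies in the range of
$\Sigma$, and the displayed claims follow. The last claim follows from the
definition of $\Sigma$.
\end{proof}

\begin{lemma}[Whitening that preserves approximation]
\label{lem:whiten}
Let $\Psi$ be a feature map with $n$ coordinates, and let $\eta,\omega\in(0,1/2)$.
Fix a set $\mathcal E$ of at most $N$ complex functions of modulus at most one,
unknown to the algorithm. With $\poly(n,N,\eta^{-1},\omega^{-1})$ unlabeled
points, evaluations of $\Psi$ and operations, one can construct a feature map
$\Phi$ with at most $n+1$ coordinates and
$\sup|\Phi|\leq\poly(n,N,\eta^{-1},\omega^{-1})$ such that, with probability at
least $1-\omega$:
\begin{enumerate}
\item $D(E,\Phi)\leq D(E,\Psi)+\eta$ for every $E\in\mathcal E$;
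\item the span of the centered coordinates of $\Phi$ has an orthonormal basis
$\Phi^\circ$ with $\E|\Phi(Z)-\Phi^\circ(Z)|^2\leq\eta^2$.
\end{enumerate}
The vector $\Phi(z)$ is computed from $\Psi(z)$ in $\poly(n)$ operations.
\end{lemma}

\begin{proof}
Append the constant coordinate to $\Psi$. Apply Lemma~\ref{lem:ellipsoid} with
$m=\lceil24(n+1)/(\eta^2\omega)\rceil$, and put
$\widetilde\Psi=\one_S\Sigma^{-1/2}\Psi$, so that $|\widetilde\Psi|\leq1$. For
$E\in\mathcal E$, let $c_E^\top\Psi$ be its projection onto the span of $\Psi$,
which has norm at most one, and put $b_E=\Sigma^{1/2}c_E$. By Markov's
inequality, with probability at least $1-2\omega/3$ we have
$\mu(S^c)\leq\eta^2/4$ and $|b_E|^2\leq3Nm/\omega$ for all $E$. Since
$b_E^\top\widetilde\Psi=\one_Sc_E^\top\Psi$ and $|E|\leq1$,
\begin{equation}
 \norm{E-b_E^\top\widetilde\Psi}_2\leq D(E,\Psi)+\eta/2 .
 \label{eq:truncation}
\end{equation}

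Set $\tau=\eta^2\omega/(24Nm)$ and $\xi=\eta\tau/(2\sqrt{n+1})$. From fresh
points, compute the empirical mean $\widehat y$ and covariance $\widehat C$ of
$\widetilde\Psi$. The vector is bounded, so polynomially many points make both
errors at most $\xi$, in Euclidean and operator norm, with probability at least
$1-\omega/3$. Let the columns of $U$ be the eigenvectors of $\widehat C$ with
eigenvalues at least $\tau$, and let $\Gamma$ be the diagonal matrix of these
eigenvalues. Define
\[
 \Phi=\Gamma^{-1/2}U^\top(\widetilde\Psi-\widehat y),\qquad
 \text{so that }|\Phi|\leq2/\sqrt\tau .
\]
The discarded function $b_E^\top(I-UU^\top)\widetilde\Psi$ has variance at most
$2\tau|b_E|^2\leq\eta^2/4$. With \eqref{eq:truncation}, this proves the first
assertion.

The covariance $G$ of $\Phi$ is within $\xi/\tau$ of the identity in operator
norm, and $|\E\Phi|\leq\xi/\sqrt\tau\leq\eta/2$. Take
$\Phi^\circ=G^{-1/2}(\Phi-\E\Phi)$. Its $L^2$ distance from $\Phi-\E\Phi$ is
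$\norm{G^{1/2}-I}_\Frob\leq\sqrt{n+1}\,\xi/\tau=\eta/2$.
\end{proof}

\begin{lemma}[Estimation of the compressed kernel]
\label{lem:estimate}
Suppose $|\Phi|\leq M$, the coordinates of $\Phi^\circ$ are orthonormal in
$L^2(\mu)$, and $\E|\Phi-\Phi^\circ|^2\leq\eta^2\leq1$. Let $\widehat A$ be the
average of $Y\Phi(Z)\Phi(Z')^\top$ over $\lceil M^4/(\eta^2\omega)\rceil$ fresh
examples. With probability at least $1-\omega$,
\[
 \bigl\lVert\widehat A-\E[F(Z,Z')\Phi^\circ(Z)\Phi^\circ(Z')^\top]\bigr\rVert_\Frob
 \leq4\eta+\zeta .
\]
\end{lemma}

\begin{proof}
Since $\E Y^2\leq1$, Chebyshev's inequality bounds the sampling error by $\eta$
with the stated probability. The map $c\mapsto c^\top\Phi$ is within $\eta$ in
operator norm of the isometry $c\mapsto c^\top\Phi^\circ$, and the kernel $g$
has Hilbert--Schmidt norm at most one. Replacing $\Phi$ by $\Phi^\circ$ in
$\E[g\,\Phi(Z)\Phi(Z')^\top]$ thus costs at most $2\eta+\eta^2\leq3\eta$.
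Replacing $g$ by $F$ then costs at most $\zeta$, by Bessel's inequality.
\end{proof}

\section{Learning by continuation in frequency}
\label{sec:continuation}

\subsection{The algorithm}
For an accuracy parameter $\alpha\in(0,1/2)$, set
\begin{equation}
\begin{gathered}
 \theta=\frac{\alpha^2}k,\qquad \Lambda=\sqrt{\frac\pi\theta},\qquad
 \Delta=\frac{\alpha^2}\Lambda,\qquad T=\lceil\Lambda/\Delta\rceil,\qquad
 \gamma=\frac{\theta\Delta^6}3,\\
 r=k\lceil40/\gamma\rceil,\qquad \zeta_0=\frac{\gamma}{15\sqrt r},\qquad
 \eta=\frac{\zeta_0}{\sqrt d},\qquad \omega=\frac1{100(T+1)} .
\end{gathered}
\label{eq:parameters}
\end{equation}
These numbers and their reciprocals are at most $\poly(d,k,\alpha^{-1})$. Every
call to Lemma~\ref{lem:whiten} uses the set $\mathcal E$ consisting of the waves
$E_{i,j\Delta}$ with $0\leq j\leq T$ and the $d$ coordinate functions. Start
with the empty feature map $\Psi_0$. For $j=1,\ldots,T$, perform the following
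steps on fresh data.
\begin{enumerate}
\item Whiten $\Psi_{j-1}^+$ by Lemma~\ref{lem:whiten}, obtaining $\Phi$.
\item Compute $\widehat A$ as in Lemma~\ref{lem:estimate}.
\item Let the columns of $R$ be the $r$ leading orthonormal eigenvectors of
$-(\widehat A+\widehat A^\top)/2$, or all of them if there are fewer than $r$.
Set $\Psi_j=R^\top\Phi$.
\end{enumerate}
Finally, whiten $\Psi_*(z)=(z,\Psi_1(z),\ldots,\Psi_T(z))$ and append the
constant $1$, obtaining $\Phi_*$. Compute the matrix $\widehat A_*$ of
Lemma~\ref{lem:estimate} for $\Phi_*$, and return
\begin{equation}
 h(z,z')=\Phi_*(z)^\top\widehat A_*\Phi_*(z').
 \label{eq:output}
\end{equation}
If $\norm{\widehat A_*}_\Frob>3$, return zero instead.

Each $\Psi_j$ has at most $r$ coordinates and is computed from $z$ and
$\Psi_{j-1}(z)$ in polynomially many operations. The bounds of
Lemma~\ref{lem:whiten} do not depend on the magnitude of its input. The number
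of examples, the running time, the evaluation time and $\sup|h|$ are therefore
at most $\poly(d,k,\alpha^{-1})$. Condition on the past before each of the
$2(T+1)$ calls to Lemmas~\ref{lem:whiten} and~\ref{lem:estimate}. A union bound
shows that all calls succeed with probability at least $49/50$. In the rest of
this section we work on that event and assume $\zeta\leq\zeta_0$.

\subsection{The continuation invariant}

\begin{proposition}[Approximation of all significant waves]
\label{prop:waves}
If $w_i(\lambda)\geq\theta$, then $D(E_{i,\lambda},\Phi_*)\leq5\alpha^2$.
\end{proposition}

\begin{proof}
We show by induction on $j\leq T$ that
\begin{equation}
 D(E_{i,j\Delta},\Psi_j)\leq3j\Delta^2
 \qquad\text{whenever }j=0\text{ or }w_i(j\Delta)\geq\theta .
 \label{eq:invariant}
\end{equation}
The case $j=0$ holds because $E_{i,0}=1$. Suppose $j\geq1$ and
$w_i(j\Delta)\geq\theta$, and write $E=E_{i,j\Delta}$. By monotonicity of $w_i$,
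the inductive hypothesis applies at $j-1$. Lemmas~\ref{lem:step}
and~\ref{lem:whiten} give
\begin{equation}
 D(E,\Phi^\circ)=D(E,\Phi)\leq3(j-1)\Delta^2+\Delta^2+\eta .
 \label{eq:before}
\end{equation}

Let $M$ be the compression of $K$ to the span of $\Phi^\circ$, written in that
basis, and let $\widehat M=-(\widehat A+\widehat A^\top)/2$. Then
$\norm{\widehat M-M}_\Frob\leq5\zeta_0$. Put $P=RR^\top$, and let $P_0$ be a
leading spectral projector of $M$ of the same rank. Each eigenvalue of $M$ is at
most the corresponding eigenvalue of $K$, so Lemma~\ref{lem:tail} gives
$\tr((I-P_0)M)\leq\gamma/2$. Since $\tr((P_0-P)\widehat M)\leq0$,
\[
 \tr((I-P)M)\leq\frac\gamma2+\tr\bigl((P_0-P)(M-\widehat M)\bigr)
 \leq\frac\gamma2+5\sqrt{2r}\,\zeta_0\leq\gamma .
\]
Let $Q$ project onto the orthogonal complement of the span of
$R^\top\Phi^\circ$ within the span of $\Phi^\circ$. We have shown that
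$\tr(QK)\leq\gamma$. Lemma~\ref{lem:protect} gives
$\norm{Qe_{i,j\Delta}}_2\leq\Delta^2$, and hence
\[
 D(E,R^\top\Phi^\circ)\leq D(E,\Phi^\circ)+\Delta^2 .
\]
The coefficient vector of $E$ in the orthonormal system $R^\top\Phi^\circ$ has
norm at most one. Replacing this system by $\Psi_j=R^\top\Phi$ therefore adds at
most $\eta$. Together with \eqref{eq:before} and $2\eta\leq\Delta^2$, this
proves \eqref{eq:invariant}.

Now suppose $w_i(\lambda)\geq\theta$. By \eqref{eq:density},
$\lambda\leq\Lambda$. For $j=\lfloor\lambda/\Delta\rfloor$, the bound
\eqref{eq:invariant} applies and is at most $3\Lambda\Delta=3\alpha^2$. The
final whitening adds $\eta\leq\alpha^2$, and changing the frequency from
$j\Delta$ to $\lambda$ adds at most $\Delta\leq\alpha^2$.
\end{proof}

\subsection{Regression on the learned features}

\begin{proposition}[Learning in the normalized model]
\label{prop:normalized}
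The predictor \eqref{eq:output} satisfies $\norm{h-F}_2\leq50\alpha$.
\end{proposition}

\begin{proof}
Let $V$ be the span of $\Phi_*$, which contains the constants. We first bound
the distance from $F$ to $V\otimes V$. In \eqref{eq:normalized}, delete the
frequencies $\lambda<\alpha$. Since $1-\cos\lambda s\leq2\lambda^2$ for
$|s|\leq2$, this changes $F$ by at most $2\pi\alpha$. Next delete the
frequencies with $w_i(\lambda)<\theta$. This changes $F$ by at most
\[
 2\sum_i\int_0^\infty\min\{\theta,\pi a_i\lambda^{-2}\}\,d\lambda
 =4\sum_i\sqrt{\pi\theta a_i}\leq4\sqrt\pi\,\alpha .
\]
The remaining frequencies have total mass at most $\pi/\alpha$. For each of
them, Proposition~\ref{prop:waves} places
\[
 \cos\bigl(\lambda u_i^\top(z-z')\bigr)
 =\operatorname{Re}\bigl(E_{i,\lambda}(z)\overline{E_{i,\lambda}(z')}\bigr)
\]
within $10\alpha^2$ of $V\otimes V$. Every coordinate function is within $\eta$
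of $V$, so $\ell^\top(z-z')$ is within $2\sqrt d\,\eta\leq2\alpha$ of
$V\otimes V$. The distance from $F$ to $V\otimes V$ is thus at most $47\alpha$.

Let $\Phi_*^\circ$ be the orthonormal basis of $V$ formed by $1$ and the basis
from Lemma~\ref{lem:whiten}. By Lemma~\ref{lem:estimate}, $\widehat A_*$ is
within $5\zeta_0$ of the coefficient matrix of the projection of $F$ onto
$V\otimes V$. In particular,
$\norm{\widehat A_*}_\Frob\leq\norm F_2+5\zeta_0\leq3$. Using $\Phi_*$ in place
of $\Phi_*^\circ$ in \eqref{eq:output} costs at most
$3\eta\norm{\widehat A_*}_\Frob\leq9\zeta_0$. Finally, $14\zeta_0\leq\alpha$.
\end{proof}

The hidden directions need not be identifiable under a general $\mu$. The
learned features nevertheless capture all Lipschitz functions of each heavy
hidden projection.

\begin{corollary}[Recovery of hidden ridge functions]
\label{cor:ridge}
Suppose the units are ReLUs, let $\tau\in(0,1)$, and take
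$\alpha=c\sqrt\tau\,\eps^2$ with $c$ sufficiently small. Then
$D(\phi(u_i^\top z),\Phi_*)\leq\eps$ for every unit with $a_i\geq\tau$ and every
$1$-Lipschitz function $\phi$.
\end{corollary}

\begin{proof}
Subtract $\phi(0)$ and extend $\phi$ from $[-1,1]$ by reflection to a
$1$-Lipschitz function of period four. Its Fej\'er mean of degree
$N=\lceil C\eps^{-2}\rceil$ has uniform error at most $\eps/2$, coefficients of
modulus at most one, and frequencies of modulus at most $\pi N/2$. For small
$c$, we have $w_i(\lambda)=a_i/(\pi\lambda^2)\geq\theta$ on $(0,\pi N/2]$ and
$5(2N+1)\alpha^2\leq\eps/2$. Apply Proposition~\ref{prop:waves} to each term or
its conjugate.
\end{proof}

Thus a network with signed weights and biases on the same heavy directions is
close to a linear function of $\Phi_*$.

\section{Arbitrary distributions and ordinary examples}
\label{sec:arbitrary}

\subsection{Reduction to the unit ball}
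We discard outlying points, and not outlying differences, so that the two halves
remain independent.

\begin{proposition}[Learning outside a small set]
\label{prop:outside}
Let $\mu$ be arbitrary, let $f$ be admissible, and let $B\geq1$ bound
$\norm Y_2$ and $\sum_i\norm{v_i^\top X}_2$. Suppose $\beta\in(0,1/2)$ and
$\norm{g-F}_2\leq(\beta/(dkB))^C$ for a sufficiently large universal $C$. At
cost $\poly(d,k,B,\beta^{-1})$ one obtains a set $S$ and a predictor $h$
vanishing outside $S\times S$ such that, with probability at least $19/20$,
\[
 \mu(S^c)\leq\beta,\qquad\norm{(h-F)\one_{S\times S}}_2\leq\beta .
\]
\end{proposition}

\begin{proof}
Draw $Z_0\sim\mu$, and apply Lemma~\ref{lem:ellipsoid} to $\Psi(z)=z-Z_0$ with
$m=\lceil200d/\beta\rceil$. Averaging also over $Z_0$ gives
$\E|\Sigma^{1/2}v_i|\leq\sqrt m\norm{v_i^\top X}_2$. By Markov's inequality,
with probability at least $98/100$,
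\[
 \mu(S^c)\leq\beta,\qquad\sum_i|\Sigma^{1/2}v_i|\leq L:=100B\sqrt m .
\]
Keep the examples with $Z,Z'\in S$, apply $z\mapsto\Sigma^{-1/2}(z-Z_0)$ to both
points, and divide the label by $L$. This map is injective on $S$, and the new
points are independent with a common law on the unit ball. The new target has
admissible activations $\sigma_i(Ls)/L$ and hidden vectors $\Sigma^{1/2}v_i/L$,
whose norms sum to at most one. An example is kept with probability at least
$1/4$. Hence the new label has second moment at most $4B^2/L^2\leq1$, and the
new mean perturbation is at most $2\norm{g-F}_2/L$.

For large $C$, this perturbation is at most the value $\zeta_0$ belonging to
$\alpha=\beta/(50L)$. Apply Proposition~\ref{prop:normalized}, multiply the
predictor by $L$, and extend it by zero. Drawing a constant multiple of the
required number of examples supplies enough of them with probability $99/100$.
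The failure probabilities sum to at most $1/20$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:relu} and~\ref{thm:general}]
The complement of $S\times S$ has probability at most $2\beta$. By
Cauchy--Schwarz, the predictor of Proposition~\ref{prop:outside} satisfies
\begin{equation}
 \norm{h-F}_1\leq\beta+\sqrt{2\beta}\,\norm F_2,\qquad
 \norm{h-F}_2^2\leq\beta^2+\sqrt{2\beta}\,\norm F_4^2 .
 \label{eq:errors}
\end{equation}
Taking $\beta=c\eps^2/B^4$ proves Theorem~\ref{thm:general} with success
probability $19/20$.

In Theorem~\ref{thm:relu}, positivity supplies the missing bound on the weights.
Since $X$ is symmetric, $\E(v_i^\top X)^2=2\E\relu(v_i^\top X)^2$. Since the
units are nonnegative, $\sum_i\relu(v_i^\top X)^2\leq f(X)^2$. Therefore
\[
 \sum_i\norm{v_i^\top X}_2\leq\sqrt{2k}\,\norm F_2\leq\sqrt{2k}.
\]
Proposition~\ref{prop:outside} applies with the bound $\sqrt{2k}$, and
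\eqref{eq:errors} gives both conclusions.

To amplify the confidence, let $\rho$ be the desired error in the $L^1$ or $L^2$
norm. Make $O(\log(1/\delta))$ independent runs with error $\rho/5$. The
predictors are polynomially bounded, so unlabeled pairs give all their mutual
distances to accuracy $\rho/5$ at polynomial cost. With probability at least
$1-\delta$, these estimates are accurate and a strict majority of the runs
succeed. Return a predictor whose estimated distance to a strict majority is at
most $3\rho/5$. Every successful predictor qualifies. Any predictor that
qualifies is within $4\rho/5$ of a successful one, and so has error at most
$\rho$.
\end{proof}

\subsection{Splitting an unknown infinitely divisible law}
Theorem~\ref{thm:general} tolerates a perturbed mean, so it is enough to split
$X$ approximately. We write $\widehat\nu$ for the characteristic function of a
law $\nu$.

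\begin{lemma}[Approximate splitting in one dimension]
\label{lem:split}
Let $\nu$ be a symmetric infinitely divisible law on $\R$ with fourth moment at
most $B$, where $B\geq1$, and let $\kappa,\xi,\omega\in(0,1/2)$. With
$\poly(B,\kappa^{-1},\xi^{-1},\omega^{-1})$ samples and operations one can
construct a finitely supported law $\mu$, with fourth moment at most $B$, and an
efficient randomized map $\R\to\R^2$ for which the following holds with
probability at least $1-\omega$. On input $X\sim\nu$, the output agrees except
with probability $\xi$ with a pair $(Z,Z')\sim\mu\otimes\mu$ such that
\[
 \E\bigl(X-(Z-Z')\bigr)^2\leq CB\kappa^{2/7}.
\]
This pair is a function of $X$ and of the random seed of the map.
\end{lemma}

\begin{proof}
The function $\widehat\nu$ is positive, and its square root is the
characteristic function of a symmetric law $\mu_0$. Since $\nu=\mu_0*\mu_0$,
the fourth moment of $\mu_0$ is at most $B$. Estimate $\widehat\nu$ to accuracy
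$\kappa^2$ on a grid of mesh $\kappa/B$ in $[0,1/\kappa]$. Square roots of the
positive parts of these estimates approximate $\widehat\mu_0$ within $\kappa$.

By linear programming, find a symmetric law $\mu$ on
$\kappa^2\mathbb Z\cap[-B/\kappa,B/\kappa]$, with fourth moment at most $B$,
whose characteristic function is within $5\kappa$ of these values on the grid.
Rounding $\mu_0$ toward zero to this support changes its characteristic function
by at most $3\kappa$ on $[0,1/\kappa]$. The program is therefore feasible, with
slack for rounding the cosine coefficients. Both $\widehat\mu$ and
$\widehat\mu_0$ are $B$-Lipschitz. Thus $\nu'=\mu*\mu$ satisfies
\[
 |\widehat\nu(\lambda)-\widehat{\nu'}(\lambda)|\leq C\min\{\kappa,B|\lambda|\}
 \qquad(|\lambda|\leq1/\kappa).
\]
If $G,G'$ are the distribution functions of $\nu,\nu'$, Plancherel's theorem
gives
\[
 \int(G-G')^2
 =\frac1{2\pi}\int\frac{|\widehat\nu-\widehat{\nu'}|^2}{\lambda^2}\,d\lambda
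 \leq CB\kappa .
\]
Cauchy--Schwarz on $[-\kappa^{-1/7},\kappa^{-1/7}]$ and the fourth moments
outside this interval yield $\int|G-G'|\leq CB\kappa^{3/7}$.

For an independent uniform seed $V\in[0,1]$, the variable
$U=G(X-)+V(G(X)-G(X-))$ is uniform. Sort the atoms $(z,z')$ of $\mu\otimes\mu$
by $z-z'$, and assign them consecutive subintervals of $[0,1]$ whose lengths are
their masses. Let $(Z,Z')$ be the atom whose interval contains $U$. It has law
$\mu\otimes\mu$, and $X$ and $Z-Z'$ form the quantile coupling of $\nu$ and
$\nu'$. Their difference $W$ has $\E|W|=\int|G-G'|$ and $\E W^4\leq81B$.
H\"older's inequality gives
$\E W^2\leq(\E|W|)^{2/3}(\E W^4)^{1/3}\leq CB\kappa^{2/7}$.

The algorithm uses an empirical distribution function in place of $G$. If
$\mu\otimes\mu$ has $N$ atoms, the Dvoretzky--Kiefer--Wolfowitz inequality makes
its uniform error at most $\xi/(2N)$ at polynomial cost. The output can then
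differ from $(Z,Z')$ only when $U$ is within $\xi/(2N)$ of an endpoint of an
interval. This has probability at most $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
The function $f$ is $B$-Lipschitz and $\norm{f(X)}_2\leq B$, so
$|f(0)|\leq\poly(d,B)$. Apply the splitter to each example with a fresh seed. In
the second case, apply Lemma~\ref{lem:split} independently in each coordinate,
with $\omega=1/(100d)$, and first consider its exact pairs $(Z,Z')$. In both
cases the halves are independent with a common law, and the coordinates of
$Z-Z'$ have fourth moments at most $16B$. The three quantities in
Theorem~\ref{thm:general} are therefore at most $\poly(d,B)$, independently of
$\kappa$ and $\xi$.

The seed is independent of the example, so $g(Z,Z')=\E[f(X)\mid Z,Z']$. Hence
\[
 \norm{g-F}_2\leq\norm{f(X)-f(Z-Z')}_2 .
\]
The right side is zero in the first case and at most
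$CB^{3/2}\sqrt d\,\kappa^{1/7}$ in the second. For a sufficiently small
inverse-polynomial $\kappa$, Theorem~\ref{thm:general} yields, with probability
$99/100$, a predictor $h_0$ with $\E(h_0(Z,Z')-f(X))^2\leq\eps/200$.

The number of training examples and $\sup|h_0|$ have polynomial bounds that do
not depend on $\xi$. For a sufficiently small inverse-polynomial $\xi$, the
computed pairs equal the exact pairs on the whole training sample with
probability $99/100$. Using a computed pair at the test point then raises the
squared error to at most $\eps/100$. Draw one seed, fix it, and let $h(x)$ be
$h_0$ evaluated on the computed split of $x$. By Markov's inequality, $h$ has
squared error at most $\eps$ with probability $99/100$. The total success
probability exceeds $19/20$, and it is amplified as before.
\end{proof}

\section{Computational limits}
\label{sec:lower}
We prove Theorem~\ref{thm:lower}. Let $(y,\widetilde\chi)$ be a noisy parity
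example, so that $\E[2\widetilde\chi\mid y]=\chi_S(y)$. It suffices to construct
a possibly randomized predictor for $\chi_S$ with error at most $1/10$. Indeed,
comparing its values at random pairs of points that differ only in coordinate
$l$ decides whether $l\in S$ by a majority vote.

\subsection{Symmetric inputs on the hypercube}
We use the familiar device of adding a quadratic to make a function convex. Draw
a uniform sign $x_0$ and put $x_l=x_0(-1)^{y_l}$, so that $x$ is uniform on
$\{\pm1\}^{d+1}$. Let $s=|S|$ and $t=x_0\sum_{l\in S}x_l$. On the progression
$\{-s,-s+2,\ldots,s\}$, the function
\[
 t^2+\chi_S(y)=t^2+(-1)^{(s-t)/2}
\]
has second differences $4$ or $12$. It is therefore a constant plus a
nonnegative combination of the functions $|t-b|$, with $b$ in the progression
and total coefficient $O(d)$. The endpoints $b=\pm s$ supply the linear term.
Moreover,
\[
 |t-b|=\Bigl|\sum_{l\in S}x_l-bx_0\Bigr|,\qquad
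 s^2-t^2=2\sum_{\substack{l,l'\in S\\l<l'}}|x_l-x_{l'}|,\qquad 1=|x_0| ,
\]
and each absolute value is a sum of two ReLUs. Hence, for a large universal
constant $C$, the function $\chi_S(y)+Cd^2$ agrees on the hypercube with a
positive bias-free network of width $O(d^2)$ and total weight $O(d^2)$. The
reduction can compute the label $2\widetilde\chi+Cd^2$, whose conditional mean
is this network. After division by a fixed multiple of $d^2$, the target lies in
$\Fk$ and $|Y|\leq1$. Squared error $cd^{-4}$ then gives the required predictor
for $\chi_S$. This proves the first statement.

\subsection{Dependence on the width}
We hide a parity in an infinitely wide network and then subsample its units. Put
$n=4d$. Let $v\in\mathbb Z^d$ have independent coordinates, where $v_l$ is
distributed as $\mathrm{Bin}(n,1/2)-n/2$ conditioned to be odd if $l\in S$ and
even otherwise. With $\mathsf c=\cos(\lambda/2)$ and $\mathsf s=\sin(\lambda/2)$,
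\[
 \E e^{\ii\lambda v_l}=\mathsf c^n+(-1)^{\one_{l\in S}}\mathsf s^n,\qquad
 |j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\lambda}{2\mathsf s^2}\,d\lambda
 \quad(j\in\mathbb Z).
\]
Let $x\in\{-1,0,1\}^d$ have $m\geq1$ nonzero coordinates, and let $y$ be the
indicator of its support. Expanding the product for $\E\cos(\lambda v^\top x)$
gives $\mathsf c^{nm}+\chi_S(y)\mathsf s^{nm}$ and fewer than $2^d$ mixed terms.
Each mixed term has modulus at most
$|\mathsf c\mathsf s|^n\leq2^{2-n}\mathsf s^2$. Consequently
\begin{equation}
 \bigl|\,\E|v^\top x|-p_m+\chi_S(y)q_m\bigr|\leq2^{1-3d},
 \label{eq:wide}
\end{equation}
where
\[
 p_m=\E\bigl|\mathrm{Bin}(nm,1/2)-nm/2\bigr|\leq2d^2,\qquad
 q_m=2^{1-nm}\binom{nm-2}{nm/2-1}\in[c/d,\,1/2].
\]
These numbers are efficiently computable and do not depend on $S$. Set
$p_0=q_0=0$, so that \eqref{eq:wide} also holds for $x=0$.

Given $(y,\widetilde\chi)$, draw $Z$ uniformly from $\{0,1\}^d$ and put
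$Z'=Z\oplus y$. These points are independent and uniform, and $y$ is the
indicator of the support of $Z-Z'$. Draw $Y\in\{\pm1\}$ with mean
$(p_m-2\widetilde\chi q_m)/(8d^2)$. Then
\[
 g=\frac{p_m-\chi_S(y)q_m}{8d^2}.
\]
Let $f$ be the average of $k/2$ independent copies of $|v^\top x|/(8d^2)$. It
lies in $\Fk$ and takes values in $[0,1/4]$ on $\{-1,0,1\}^d$. By
\eqref{eq:wide} and the variance bound for an average, some realization has
$\norm{g-F}_2^2\leq1/k$ when $d$ is large. Fix such a realization. The reduction
does not need to know it.

If $\norm{h-F}_2^2\leq d^{-7}$, then $\norm{h-g}_2^2\leq3d^{-7}$. Since
$q_m/(8d^2)\geq cd^{-3}$ for $m\geq1$, the sign of $p_m/(8d^2)-h$ predicts
$\chi_S(y)$ with error $O(1/d)$. This proves the assertion about perturbed
means.

For the sample bound, compare the generated examples with examples whose
$\pm1$ labels have mean exactly $F$. The Kullback--Leibler divergence per
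example is at most $\E[(g-F)^2/(1-F^2)]\leq2/k$. By Pinsker's inequality, the
two samples of size $k/100$ have total variation distance at most $1/10$. A
learner that succeeds with probability $2/3$ when $g=F$ therefore succeeds on
the generated sample with probability at least $17/30>1/2$. This completes the
proof of Theorem~\ref{thm:lower}. \qed

\section{Discussion}
The algorithm uses three properties of the problem. Positive output weights and
independent, identically distributed halves make the label kernel positive
semidefinite. Bounded width makes its eigenvalues decay under every
distribution. A nonincreasing spectral density connects each significant
frequency to zero through significant frequencies, and a hidden bias destroys
this structure because it multiplies the density by an oscillating factor.

This generality has a cost. The predictor is a circuit and not a ReLU network,
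the polynomial exponents are large, and the tolerated perturbation of the mean
is only inverse polynomial. For Gaussian inputs, \cite{zheng} gives a narrow
positive network and a stronger agnostic bound. Our results also leave open the
symmetric log-concave laws that are not differences, such as the uniform
distribution on $[-1,1]^d$, whose characteristic function changes sign. We do
not know whether access to the two halves can be removed for every difference
distribution.

\end{document}
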